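# Can Dependence Be Used Efficiently? Exact Worst-Case Thresholds for Scheduling with Joint Runtime Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

When task runtimes are dependent, finished tasks carry information about unfinished ones. A recent scheduler uses this information through exact planning, which can take exponential time, and its authors ask for faster algorithms. Assuming $\mathsf P\ne\mathsf{NP}$, we determine the best polynomial-time approximation ratio for total workflow completion time in three one-processor settings. The scheduler is given the true joint distribution as an explicit list.

1. For each fixed number $w\ge2$ of equally weighted workflows, the ratio is $(w+1)/2$.
2. With bounded runtime variability and no precedence between workflows, it is $1/(1-G)$, where $G$ is the supremum of the permitted Gini coefficients. For coefficients of variation at most $\sigma$, with $\sigma^2\ge1/3$, this equals $\frac98(1+\sigma^2)$.
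3. With free preemption and no precedence between workflows, it is $2$.

Each ratio is attained by a policy that ignores dependence. The lower bounds use workflows with many tasks, and the last two can use weights instead. We also prove a general theorem for weighted workflows with parallel processors, precedence, and overheads. On classes defined by task marginals and closed under a padding operation, every polynomial-time ratio can be approached using the marginals alone, by a possibly inefficient randomized policy with finer time steps.

## 1 Introduction

One-processor scheduling of independent random tasks is well understood. Without preemption, an optimal policy sorts tasks by expected runtime divided by weight (Rothkopf, 1966). With free preemption, an index policy is optimal (Sevcik, 1974). Both results rely on the fact that one task reveals nothing about another.

Anonymous (2027) removes this assumption. Their scheduler conditions a joint runtime distribution on execution feedback and solves a Bellman equation. They prove that it can outperform planning with the product of the marginals, and they bound the number of histories needed to learn it. Their cost excludes computation, and they leave open whether faster algorithms admit comparable guarantees.

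To see where the computational difficulty lies, consider three workflows on one processor without preemption. Two are single tasks $A$ and $B$, with runtimes $(10,90)$ or $(90,10)$ with equal probability. The third has 200 short tasks, each equally likely to take one or two ticks. Two particular short tasks have equal runtimes exactly when $A$ is shorter than $B$. Sorting workflows by mean runtime gives expected total completion time $550$. Running the two informative tasks first gives $516$. Running all the short tasks first also reveals the right order, but costs $1010$. The dependence helps only if the scheduler finds a small informative set of tasks. This leads to our question:

*How much of the value of a joint runtime distribution can a polynomial-time scheduler guarantee?*

**Our contributions.** We answer this exactly in three one-processor settings. Ratios are relative to the optimal policy with the same distribution and feedback. Improving any of them by a constant is NP-hard.

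| Setting | Best ratio | Attained by | Result |
|---|---|---|---|
| Fixed $w\ge2$, unit weights, any precedence and overheads | $(w+1)/2$ | Random order, or best fixed order | Theorem 8 |
| Variability class $\mathcal F$, no cross-workflow edges | $\sup_{F\in\mathcal F}\frac1{1-G(F)}$ | Sorting by means | Theorem 5 |
| Free preemption, no cross-workflow edges | $2$ | Round robin | Theorem 7 |

The last two lower bounds come from a general reduction. For any fixed instance, it adds nearly deterministic tasks so that it is NP-hard to decide whether they provide almost free clairvoyance or almost no usable information (Theorem 3). The reduction allows parallel processors, precedence, and overheads. For classes of weighted instances closed under this operation, it implies that an efficient scheduler with the joint distribution has no better ratio than is attainable from the marginals (Theorem 4).

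We also show that the polynomial sample bound of Anonymous (2027) for tree-structured dependence has no polynomial-time counterpart unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Corollary 9).

All these statements concern the worst case, so they are compatible with gains on particular workloads. For unit-weight single-task workflows, we prove only that the nonpreemptive problem has no constant-factor approximation.

## 2 Related work

Approximation guarantees for independent stochastic jobs are commonly stated in terms of the coefficient of variation (Möhring et al., 1999). Souza & Steger (2006) compare sorting by means with clairvoyant schedules. Few computational lower bounds are known. Moseley et al. (2026) prove #P-hardness of the exact problem for independent jobs on parallel machines. A recent paper on mine scheduling shows that deciding whether adaptivity has any value is NP-hard, for a different objective (arXiv:2612.18433). We know of no earlier matching approximation bounds for completion time with dependent runtimes.

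Without predictions, round robin is 2-competitive, and memoryless runtimes show that this is optimal (Motwani et al., 1994). Kim & Chwa (2003) give the weighted upper bound. That lower bound applies to schedulers that lack information, and it compares them with a clairvoyant one. We turn it into a computational lower bound against a benchmark with the same information. Algorithms with several predictions learn during execution (Dinitz et al., 2022; Eliáš et al., 2024), but they treat unweighted single-task jobs and other benchmarks.

Choosing informative observations is the subject of optimal decision trees, where set cover gives logarithmic hardness (Chakaravarthy et al., 2011) and a matching algorithm is known (Gupta et al., 2017). Chawla et al. (2021) connect this problem to correlated Pandora's box.

Our reduction uses known ingredients. Lemma 1 is a form of hypergraph vertex cover hardness (Dinur et al., 2005; Guruswami & Lee, 2018), which we derive with the gadget of Lund & Yannakakis (1994). We combine it with additive secret sharing. Hirahara (2022) used secret sharing to prove NP-hardness of learning.

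## 3 Scheduling model and policy construction

### 3.1 Problem definition

We use the model of Anonymous (2027). An instance has $n$ tasks partitioned into $w$ workflows, $K$ identical processors, and an acyclic precedence graph. All tasks are present at time zero, and time passes in ticks. Task $i$ needs a known number of processors and has an unknown positive integer runtime $x_i$. Write $X=\sum_i x_i$.

Starting a task, and saving or resuming a preemptible one, are operations of known duration that occupy its processors. The sum of all these durations is $a_{\rm op}$. A policy may idle and randomize. It observes only whether each task has finished at its current age. We extend policies arbitrarily to feedback of probability zero.

We make two additions. First, workflow $j$ may have a weight $\omega_j>0$, so the cost is $C=\sum_j\omega_jC_j$, where $C_j$ is its completion time. Second, we allow *free preemption*, in which all tasks are preemptible and all operations take zero time.

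The runtime distribution $P$ is given as a list of vectors with rational probabilities. Durations are written in unary. Let $C_{\min}$ be the optimal expected cost of a policy that knows $P$. Let $C_{\rm cl}\le C_{\min}$ be the expected optimal cost when $\boldsymbol x$ is revealed in advance.

A scheduler is *efficient* if it is deterministic and chooses each action in time polynomial in the input length and the elapsed time. It has *ratio* $\alpha$ on a class if $\mathbb EC\le\alpha C_{\min}$ throughout the class.

For $D\ge\max X+a_{\rm op}$, any state can be finished within $D$ ticks. Let current operations end, complete the tasks that hold processors, and then complete the others one at a time. *Cutting off* a policy at time $H$ means switching to this rule at $H$. The new completion times satisfy
$$C'_j\le(1+D/H)\min\{C_j,H\}.\tag{1}$$

**Definition 1 (Threshold).** *A class is $\alpha$-hard if a polynomial-time reduction maps each 3-CNF formula with $m$ clauses to a number $U$ and an instance of the class with $n\le m^{1+o(1)}$, such that $C_{\min}\le U$ for satisfiable formulas and $C_{\min}>\alpha U$ otherwise. The class has threshold $\rho$ if it is $\alpha$-hard for every $1\le\alpha<\rho$ and, when $\rho<\infty$, an efficient scheduler attains ratio $\rho$.*

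An $\alpha$-hard class admits no efficient scheduler with ratio below $\alpha$ unless $\mathsf P=\mathsf{NP}$. Indeed, cut the scheduler off at a large constant multiple of $D$ and evaluate it on every listed vector. By (1), its expected cost decides satisfiability. For randomized schedulers, sampling gives the same conclusion unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

### 3.2 Scheduling without the joint distribution

Let $y_j$ be the total runtime and startup time of workflow $j$. We use three one-processor policies.

- **Random order** draws a uniform order of the workflows. For each in turn, it runs the unfinished tasks of that workflow and their ancestors, without preemption.
- **Mean order** runs whole workflows in nondecreasing order of $\mathbb Ey_j/\omega_j$.
- **Round robin** gives each tick to an unfinished workflow minimizing $(b_j+1)/\omega_j$, where $b_j$ counts the ticks it has received.

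The last two are used only when no edge joins different workflows.

To bound variability, write $F\preceq F'$ if $\mathbb E_F\varphi\le\mathbb E_{F'}\varphi$ for every convex $\varphi$.

**Definition 2 (Variability class).** *A variability class $\mathcal F$ is a set of mean-one distributions on $[0,\infty)$ that contains a nondegenerate distribution, is closed under finite mixtures, and contains $F$ whenever $F\preceq F'\in\mathcal F$. An instance is $\mathcal F$-bounded if every $x_i/\mathbb Ex_i$ has its distribution in $\mathcal F$.*

A variance bound gives such a class, as does a bound on any higher moment. The definition places no restriction on dependence.

For independent $Z,Z'\sim F$, the Gini coefficient is $G(F)=\frac12\mathbb E|Z-Z'|$. With $\bar F(u)=\Pr(Z>u)$, we have
$$1-G(F)=\mathbb E\min\{Z,Z'\}=\int_0^\infty\bar F(u)^2\,du,\qquad\text{and we define}\qquad\rho(\mathcal F)=\sup_{F\in\mathcal F}\frac1{1-G(F)}.\tag{2}$$

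## 4 Theoretical Guarantees and Proofs

We first construct information that is hard to collect, and then place it in scheduling instances.

### 4.1 Information that is hard to collect

Appendix A.1 proves the following covering statement.

**Lemma 1 (Hitting sets).** *For each $\delta\in(0,1)$, there are $\gamma>0$ and a polynomial-time reduction from formulas with $m$ clauses to an integer $N\le m^{1+o(1)}$ and an explicit distribution $\nu$ on subsets of $[N]$, with these properties.*

*(a) If the formula is satisfiable, some set of size at most $\delta N$ meets every set in the support of $\nu$.*

*(b) Otherwise, every set of size at most $(1-\delta)N$ is disjoint from $e\sim\nu$ with probability at least $\gamma$.*

*We may require $N$ to be divisible by any prescribed constant.*

A scheduler chooses its observations adaptively and can profit from partial information. The next lemma deals with both possibilities.

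**Lemma 2 (Hidden message).** *Fix $\delta\in(0,1)$, take $N$ from Lemma 1, and let $\mathcal Z$ be a set of size polynomial in $m$. In polynomial time one can list distributions $Q_z$, for $z\in\mathcal Z$, on signal vectors $s\in[S]^N$, where $S$ is polynomial in $m$, with these properties.*

*(a) If the formula is satisfiable, there is a set $A$ with $|A|\le\delta N$ such that $(s_v)_{v\in A}$ always determines $z$.*

*(b) Otherwise, there is a single distribution $Q_*$ such that, for every $z$ and every adaptive procedure reading at most $(1-\delta)N$ coordinates, the transcripts under $Q_z$ and $Q_*$ are within total variation distance $\delta$.*

*Proof.* Identify $\mathcal Z$ with a cyclic group, and choose a constant $T$ with $(1-\gamma)^T\le\delta$. Draw $e_1,\dots,e_T$ independently from $\nu$. Independently, draw shares $g_1,\dots,g_T\in\mathcal Z$ uniformly subject to $\sum_tg_t=z$. Signal $s_v$ encodes the set
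$$\{(t,g_t):v\in e_t\}.$$
This defines $Q_z$, with $S=(|\mathcal Z|+1)^T$ and polynomial support. In case (a), the hitting set reveals every share and hence $z$.

For (b), define $Q_*$ in the same way but with independent uniform shares. Fix the procedure's randomness. Call a transcript *complete* if every index $t$ appears in it. Under $Q_z$, any $T-1$ shares are independent and uniform. Thus each incomplete transcript has the same probability under $Q_z$ and $Q_*$. The distance is therefore at most the $Q_*$-probability of a complete transcript.

Suppose that the set $A$ has been read and $u$ indices remain unseen. Put $p(A)=\Pr_{e\sim\nu}(e\cap A=\varnothing)$, which is at least $\gamma$ by Lemma 1. Under $Q_*$, the pairs $(e_t,g_t)$ are independent, and the transcript imposes a separate condition on each pair. The unseen sets are consequently independent draws from $\nu$ conditioned on missing $A$. Define
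$$\Psi=\bigl(1-\gamma/p(A)\bigr)^u,\qquad 0^0=1.$$
If the next read changes $p=p(A)$ to $p'$, each unseen index stays unseen independently with probability $p'/p$. The conditional mean of the next value of $\Psi$ is
$$\Bigl[1-\frac{p'}p+\frac{p'}p\Bigl(1-\frac\gamma{p'}\Bigr)\Bigr]^u=\Bigl(1-\frac\gamma p\Bigr)^u.$$
So $\Psi$ is a nonnegative martingale. It starts at $(1-\gamma)^T\le\delta$ and equals one on complete transcripts. These have probability at most $\delta$. □

### 4.2 From the value of clairvoyance to hardness

The *$\lambda$-scaling* of an instance multiplies all runtimes and operation durations by the positive integer $\lambda$. Let $C^\infty_{\min}$ be the infimum over $\lambda$ of the scaled optimum divided by $\lambda$. This is the optimal cost when policies may subdivide ticks.

A *$\delta$-padding* scales an instance and adds one workflow, of some weight $\omega>0$, whose tasks we call *probes*. Probes use one processor, have no precedence edges or startup time, and have runtimes in a common interval $(\tau,(1+\delta)\tau]$. The original tasks, called the *core*, keep their scaled joint distribution. The probes' preemptibility and their save and resume durations may be fixed arbitrarily.

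**Theorem 3 (Transfer).** *Fix any core instance and rational numbers $\delta\in(0,1)$ and $\omega>0$. Let the integer $D\ge\max X+a_{\rm op}$ also bound the length of an optimal clairvoyant schedule for each listed vector. A polynomial-time reduction maps each formula with $m$ clauses to a $\delta$-padding with scale $\lambda$, probe weight $\omega$, and at most $m^{1+o(1)}$ tasks. Its optimum $C^{\rm pad}_{\min}$ satisfies*
$$C^{\rm pad}_{\min}/\lambda\le C_{\rm cl}+\delta+10\omega KD/\delta\qquad\text{if the formula is satisfiable},\tag{3}$$
$$C^{\rm pad}_{\min}/\lambda\ge C^\infty_{\min}/(1+\delta)-\delta\qquad\text{otherwise}.\tag{4}$$
*Here $C_{\rm cl}$ and $C^\infty_{\min}$ refer to the core. The bounds also hold if the probes are separate workflows that share the weight $\omega$ equally.*

*Proof.* Let $W$ be the total core weight, and set
$$H=\lceil D/\delta\rceil,\qquad\delta'=\frac{\delta}{4KH(W+1)}.$$
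Apply Lemma 2 with parameter $\delta'$, taking $\mathcal Z$ to be the support of the core distribution $P$. Put $\lambda=NS$ and $\tau=2KHS$. We use only the relations
$$N\tau=2K\lambda H,\qquad S\le\delta\tau.\tag{5}$$
Draw $z\sim P$ and then $s\sim Q_z$. The core runtimes are $\lambda z$, and probe $v\in[N]$ has runtime $\tau+s_v$.

Suppose that the formula is satisfiable. Run the probes of the set $A$ from Lemma 2(a), one at a time. This takes at most $2\tau\delta'N=4\delta'K\lambda H$ ticks and reveals $z$. Follow the scaled clairvoyant schedule, and then run the remaining probes. The core has expected cost at most
$$\lambda(C_{\rm cl}+4\delta'KHW)\le\lambda(C_{\rm cl}+\delta).$$
All probes finish by time $2N\tau+\lambda D\le5K\lambda H\le10K\lambda D/\delta$. This proves (3).

Suppose that the formula is unsatisfiable. Fix a policy $\pi$ and consider its truncated core cost
$$\bar C=\sum_{j\text{ in the core}}\omega_j\min\{C_j,\lambda H\}\in[0,\lambda HW].$$
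For fixed $z$, a simulation of the first $\lambda H$ ticks needs $s_v$ only when probe $v$ reaches age $\tau$. By (5), at most $N/2$ probes reach that age. Lemma 2(b) shows that replacing $Q_z$ by $Q_*$ changes $\mathbb E\bar C$ by at most $\delta'\lambda HW\le\delta\lambda$.

Under $Q_*$, the probes are independent of the core. A policy for the scaled core alone can therefore draw the signals itself and simulate $\pi$, leaving idle the processors assigned to probes. Cut this policy off at time $\lambda H$. By (1),
$$\lambda C^\infty_{\min}\le(1+\delta)\,\mathbb E_{Q_*}\bar C.$$
Since the cost of $\pi$ is at least $\bar C$, this gives (4).

Neither argument depends on how the weight $\omega$ is divided among the probes. □

Call a class of weighted instances *closed* if two conditions hold. Membership depends on $P$ only through the task marginals. Also, for each member and all sufficiently small $\delta$, its $\delta$-paddings with some fixed probe type are members, for every probe weight. For example, the $\mathcal F$-bounded instances on $K$ processors form a closed class, by the probe calculation in the proof of Theorem 5 below.

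**Theorem 4 (Marginals match efficient schedulers).** *Assume $\mathsf P\ne\mathsf{NP}$. Suppose that an efficient scheduler has ratio $\alpha$ on a closed class. For each instance of the class and each $\varepsilon>0$, there is a randomized policy, allowed to subdivide ticks, such that*
$$\mathbb E_{P'}C\le(\alpha+\varepsilon)\,C_{\rm cl}(P')$$
*simultaneously for every joint distribution $P'$ with the same task marginals.*

*Proof.* Let $\mathcal X$ be the product of the marginal supports. Let $\mathcal P$ be the polytope of distributions on $\mathcal X$ with the given marginals. Every rational $P'\in\mathcal P$ satisfies
$$C^\infty_{\min}(P')\le\alpha\,C_{\rm cl}(P').$$
Otherwise, Theorem 3 with small $\delta$ and $\omega=\delta^2$ would make the class $\alpha'$-hard for some $\alpha'>\alpha$.

Put $D=\max_{\mathcal X}X+a_{\rm op}$, and take an integer $H\ge2\alpha D/\varepsilon$. Let $V\subset\mathbb R^{\mathcal X}$ consist of the cost vectors of randomized policies that subdivide ticks and always finish by time $H+D$. This set is bounded. It is convex because two subdivisions have a common refinement. By (1), every rational $P'\in\mathcal P$ satisfies
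$$\inf_{c\in V}\langle c,P'\rangle\le(\alpha+\varepsilon/2)\,C_{\rm cl}(P').$$
Both sides are continuous, and rational points are dense in $\mathcal P$. The inequality therefore holds throughout $\mathcal P$. Since $C_{\rm cl}$ is linear in $P'$, the minimax theorem gives
$$\inf_{c\in V}\max_{P'\in\mathcal P}\bigl[\langle c,P'\rangle-(\alpha+\varepsilon/2)C_{\rm cl}(P')\bigr]\le0.$$
Choose $c$ for which the maximum is at most $\varepsilon W/2$, where $W$ is the total weight. The claim follows because $C_{\rm cl}(P')\ge W$. □

The policy in Theorem 4 need not be efficient. In the settings below, simple policies match the lower bounds.

### 4.3 The exact threshold under bounded variability

**Theorem 5 (Gini threshold).** *Let $\mathcal F$ be a variability class. One-processor $\mathcal F$-bounded instances without cross-workflow edges have threshold $\rho(\mathcal F)$. Mean order costs at most $\rho(\mathcal F)C_{\rm cl}$ in expectation, for arbitrary weights and dependence.*

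*Hardness holds with nonpreemptible tasks, no edges, and zero startup times. It holds both for unit-weight workflows and for weighted single-task workflows.*

*Proof.* Write $\rho=\rho(\mathcal F)$. We first prove the upper bound, for $\rho<\infty$.

Put $Z_j=y_j/\mathbb Ey_j$. This is a convex combination of normalized task runtimes and the constant one. By Jensen's inequality, its distribution is below the corresponding mixture in the order $\preceq$. It therefore belongs to $\mathcal F$.

Consider any schedule, possibly clairvoyant and preemptive. Let $R_j$ be the total weight of workflow $j$ and the workflows finishing after it. Each completion time is at least the total work of the workflows finished by then, so
$$C\ge\sum_jy_jR_j.\tag{6}$$
For $t\ge0$, let $J_t=\{j:\mathbb Ey_j/\omega_j>t\}$ and $W_t=\sum_{j\in J_t}\omega_j$. Then
$$\sum_jy_jR_j=\int_0^\infty\sum_{j\in J_t}\omega_jZ_jR_j\,dt.\tag{7}$$
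Each unordered pair $\{i,j\}\subseteq J_t$ contributes at least $\omega_i\omega_j\min\{Z_i,Z_j\}$ to the integrand. The integrand is thus at least
$$\frac12\sum_{i,j\in J_t}\omega_i\omega_j\min\{Z_i,Z_j\}+\frac12\sum_{j\in J_t}\omega_j^2Z_j.$$
For nonempty $J_t$, let $F_t\in\mathcal F$ be the mixture of the distributions of the $Z_j$ with weights $\omega_j/W_t$. Jensen's inequality and (2) give
$$\mathbb E\sum_{i,j\in J_t}\omega_i\omega_j\min\{Z_i,Z_j\}
=\int_0^\infty\mathbb E\Bigl(\sum_{j\in J_t}\omega_j\mathbb 1_{\{Z_j>u\}}\Bigr)^2du
\ge W_t^2\int_0^\infty\bar F_t(u)^2du\ge\frac{W_t^2}{\rho}.$$
This step requires no independence. Consequently,
$$C_{\rm cl}\ge\frac12\int_0^\infty\Bigl(\frac{W_t^2}\rho+\sum_{j\in J_t}\omega_j^2\Bigr)dt.$$
For Mean order, (6) is an equality and each $J_t$ is a suffix of the order. By (7), its expected cost is $\frac12\int_0^\infty(W_t^2+\sum_{j\in J_t}\omega_j^2)\,dt$. This is at most $\rho C_{\rm cl}$, since $\rho\ge1$.

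For hardness, fix $1\le\alpha<\rho$ and choose $F\in\mathcal F$ with $1/(1-G(F))>\alpha$. Such an $F$ is nondegenerate.

We first make $F$ finite and rational. Average its quantile function over $B\ge2$ equal cells to obtain a nonconstant vector $v\in\mathbb R_{\ge0}^B$. The uniform distribution on its entries is $\preceq F$, and its quantile function converges in $L^1$ as $B$ grows. Its Gini coefficient converges as well. The convex hull of the permutations of $v$ has nonempty interior in the hyperplane of vectors with sum $B$. Each point of this hull also defines a distribution $\preceq F$, and interior points have positive entries. Choosing a rational interior point near $v$, we may assume that $F$ is uniform on a finite list of positive rationals.

The case $B=2$ shows that $\mathcal F$ contains the uniform distribution on $\{1-\kappa,1+\kappa\}$ for some $\kappa>0$. Every mean-one distribution on $[1-\kappa,1+\kappa]$ is below it. Thus probes are $\mathcal F$-bounded whenever $\delta\le\kappa$.

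Let the core consist of $w$ nonpreemptible single-task workflows of unit weight. Their runtimes are independent copies of $\mu Z$, where $Z\sim F$ and the integer $\mu$ clears denominators. Under any policy, each newly started task has conditional mean $\mu$, and this is unchanged by subdividing ticks. A clairvoyant schedule sorts the runtimes. Hence
$$C^\infty_{\min}\ge\frac{\mu w^2}2,\qquad C_{\rm cl}=\mu w+\mu\binom w2\bigl(1-G(F)\bigr),\qquad D=O(w).\tag{8}$$
Apply Theorem 3 with $\omega=1$. As $w\to\infty$, the ratio of the bound (4) to the bound (3) is at least
$$\frac{1-o(1)}{(1+\delta)(1-G(F))}.$$
This exceeds $\alpha$ for a small constant $\delta$ and a large constant $w$. The last sentence of Theorem 3 gives the weighted single-task version. □

Appendix A.2 evaluates the threshold for a variance bound.

**Corollary 6 (Bounded coefficient of variation).** *In the setting of Theorem 5, fix $\sigma>0$ and require $\operatorname{Var}x_i\le\sigma^2(\mathbb Ex_i)^2$ for every task. The threshold is*
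$$\rho=\begin{cases}\dfrac1{1-\sigma/\sqrt3},&\sigma^2\le1/3,\\[2mm]\dfrac98(1+\sigma^2),&\sigma^2\ge1/3.\end{cases}$$

### 4.4 The exact threshold with free preemption

**Theorem 7 (Preemptive threshold).** *One-processor instances with free preemption and no cross-workflow edges have threshold $2$. Round robin costs at most $2C_{\rm cl}$ in expectation. Hardness holds without edges, both for unit-weight workflows and for weighted single-task workflows.*

*Proof.* The upper bound is the standard pairwise argument. Give the $b$th tick of workflow $j$ the key $b/\omega_j$. Round robin serves ticks in nondecreasing key order. If $i$ finishes before $j$, then $y_i/\omega_i\le y_j/\omega_j$, and $j$ has received at most $\omega_jy_i/\omega_i$ ticks by then. The two workflows' weighted delays to each other therefore sum to at most
$$2\omega_jy_i=2\min\{\omega_jy_i,\omega_iy_j\}.$$
By (6), every schedule costs at least $\sum_j\omega_jy_j+\sum_{i<j}\min\{\omega_jy_i,\omega_iy_j\}$. This gives the factor $2$.

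For hardness, take $w$ unit-weight single-task workflows. Their runtimes are independent copies of $x=\min\{Y,B\}$, where $Y$ is geometric on $\{1,2,\dots\}$ with success probability $p$. Let $\mu=\mathbb Ex\le1/p$. For integers $a<B$, we have $\mathbb E\min\{x,a\}=\Pr(x\le a)/p$. It follows that
$$\mathbb E\min\{x,a\}\ge\mu\Pr(x\le a)\qquad\text{for all real }a\in[0,B].\tag{9}$$

Fix a policy that may subdivide ticks, a time $t$, and a task $i$. Condition on the policy's randomness and the other runtimes. Let $a$ be the service that $i$ receives by time $t$ when $x_i=B$. For general $x_i$, the task receives $\min\{x_i,a\}$ service and finishes exactly when $x_i\le a$.

Summing (9) over tasks shows that the expected number of completions by time $t$ is at most $t/\mu$. Therefore
$$C^\infty_{\min}\ge\int_0^{\mu w}(w-t/\mu)\,dt=\frac{\mu w^2}2.$$
So (8) holds with $F$ the distribution of $x/\mu$. As $B\to\infty$, the quantity $1/(1-G(F))$ tends to $2-p$. Choose $p$ small and $B$ large, and apply Theorem 3 as before, with freely preemptible probes. □

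The policy used for satisfiable formulas never preempts. Hardness below $2$ therefore persists for any positive save and resume durations.

### 4.5 The exact threshold for a fixed number of workflows

For a fixed number of unit-weight workflows, an added workflow has non-negligible cost. We instead put the signals in the existing tasks. The price of reading a signal is then the risk that its task is very long.

**Theorem 8 (Fixed number of workflows).** *For every fixed $w\ge2$, one-processor instances with $w$ unit-weight workflows have threshold $(w+1)/2$. Random order attains this ratio against $C_{\rm cl}$ for every precedence graph and all operation durations. Hardness holds with nonpreemptible tasks, no edges, and zero startup times.*

*Under the same restrictions, instances with arbitrarily many unit-weight single-task workflows are $\alpha$-hard for every constant $\alpha$.*

*Proof.* Let $d_i$ be the runtime plus startup time of task $i$. Let $r_i\ge1$ count the workflows containing $i$ or a descendant of $i$. Every schedule costs at least $\sum_ir_id_i$.

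Random order has one stage for each workflow, and its cost is at most the sum of the stage end times. Task $i$ runs in the first of $r_i$ uniformly placed stages, whose expected position is $(w+1)/(r_i+1)$. The expected number of stage end times that include $d_i$ is thus
$$\frac{(w+1)r_i}{r_i+1}\le\frac{w+1}2\,r_i.$$
This proves the upper bound. Choosing the best of the $w!$ orders, using task means, makes the policy deterministic.

For hardness, let $1/\delta$ be a large integer. Apply Lemma 2 with $N$ divisible by $w/\delta$ and $\mathcal Z=[N]$. Divide $N$ tasks equally among the workflows, and put $L=NS/\delta$. Draw $z$ uniformly and $s\sim Q_z$, and set
$$x_z=L,\qquad x_v=s_v\quad(v\ne z).$$

If the formula is satisfiable, run the set $A$ first. With probability at least $1-\delta$, we have $z\notin A$. The policy then learns $z$ and runs it last. Hence
$$C_{\min}\le wNS+L+\delta wL=(1+2\delta w)L.\tag{10}$$

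If the formula is unsatisfiable, fix a deterministic policy. Idling reveals nothing, so the policy defines an adaptive order of the tasks. Let $R$ be the position of $z$ in this order. At most $\lfloor(R-1)w/N\rfloor$ workflows finish before $z$ starts. The cost is therefore at least $L\Phi$, where
$$\Phi=\bigl(w-\lfloor(R-1)w/N\rfloor\bigr)\,\mathbb 1_{\{R\le(1-\delta)N\}}\in[0,w].$$
For fixed $z$, computing $\Phi$ requires at most $(1-\delta)N$ signals. Replacing $Q_z$ by $Q_*$ thus changes $\mathbb E\Phi$ by at most $\delta w$.

Until $z$ starts, the policy follows the order it would follow on the runtime vector $s$. Under $Q_*$, that order is independent of $z$, so $R$ is uniform on $[N]$. Hence $\mathbb E_{Q_*}\Phi\ge(w+1)/2-\delta w$, and
$$C_{\min}\ge\Bigl(\frac{w+1}2-2\delta w\Bigr)L.\tag{11}$$
For fixed $w$, the ratio of (11) to (10) tends to $(w+1)/2$ as $\delta\to0$.

Both bounds also hold with $w=N$, for any $N$ divisible by $1/\delta$. Their ratio is then at least $(1/2-2\delta)/(3\delta)$, which is arbitrarily large. □

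## 5 Consequences for learning and running time

Anonymous (2027) calls a distribution *1-structured* if it factorizes along a supplied acyclic graph of maximum indegree one. Suppose that $\mathbb EX^2\le M$ and $a_{\rm op}=0$. Their Theorem 18 then gives excess cost $\mathbb EC-C_{\min}\le\operatorname{poly}(n,M)\,h^{-1/5}$ from $h$ histories, using exact planning.

**Corollary 9 (No efficient learner).** *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, there is no constant $c>0$ for which a scheduler running in time polynomial in $n$, $h$, and the runtimes has excess cost at most $\operatorname{poly}(n,M)\,h^{-c}$ on all 1-structured distributions with $\mathbb EX^2\le M$. This holds on one processor with unit weights, nonpreemptible tasks, and no precedence.*

*Proof.* Take the unit-weight instances of Theorem 5 for some $\alpha>1$. Multiply $\lambda$ and $\tau$ by the number of listed vectors, which preserves (5). Add to the probe workflow a task of runtime $\lambda H+\iota$, where $\iota\ge1$ is the index of the realized vector. Every other runtime is a function of this one, so the distribution is 1-structured along a star.

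The new task cannot finish within $\lambda H$ ticks, so (4) is unchanged. It adds $O(D/\delta)$ to (3), which does not affect the limit following (8). The instances therefore remain $\alpha$-hard for large enough constant $w$.

Histories can be sampled from the list, $M$ is polynomially bounded, and $C_{\min}\ge1$. With polynomially many histories, the assumed scheduler would have ratio below $\alpha$. □

**Corollary 10 (Nearly exponential time).** *Assume the Exponential Time Hypothesis, and fix $\varepsilon>0$. No deterministic scheduler that uses $2^{n^{1-\varepsilon}}$ times polynomial time per action improves a threshold in Theorems 5, 7, or 8 by a constant.*

*Proof.* The reductions have $n\le m^{1+o(1)}$. Simulating such a scheduler would decide 3-SAT in time $2^{o(m)}$. The hypothesis excludes this by the sparsification lemma (Impagliazzo et al., 2001). □

For nonpreemptible tasks on one processor, exact planning takes $2^n$ times polynomial time. A state is a set of finished tasks together with a class of listed vectors that agree on it. Corollary 10 shows that the exponent is essentially necessary even to improve on the dependence-free ratios.

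## 6 Conclusion

In three one-processor settings, policies that ignore dependence already have the best worst-case ratio available in polynomial time, unless $\mathsf P=\mathsf{NP}$. Under bounded variability, that ratio is determined by the Gini coefficient. The obstacle is the choice of informative tasks, and it remains when the prediction is exact and conditioning is easy. The transfer theorem extends the obstacle to weighted instances with parallel processors, precedence, and overheads, although we do not compute explicit thresholds there. Better efficient guarantees must therefore restrict the dependence or the workflow structure, or use a weaker benchmark.

## A Theory details and proofs

### A.1 Proof of Lemma 1

We use two published results.

**Label cover (Moshkovitz & Raz, 2010).** An instance is a bipartite multigraph with edge set $E$, an alphabet $\Sigma$, and a possibly partial map $\pi_f:\Sigma\to\Sigma$ for each edge $f=(u,v)$. A labeling satisfies $f$ if $\pi_f$ sends the label of $u$ to the label of $v$. For every constant $\eta>0$, a polynomial-time reduction from 3-SAT produces instances with constant $|\Sigma|$ and $|E|\le m^{1+o(1)}$. Satisfiable formulas give fully satisfiable instances. Otherwise, no labeling satisfies more than an $\eta$ fraction of the edges.

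**Expanders (Alon, 2021).** For fixed $d\ge3$ and every sufficiently large even $N$, one can construct in polynomial time a $d$-regular graph on $N$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt d$. By the expander mixing lemma, vertex sets $I,B$ with no edge between them satisfy
$$|I|\,|B|\le4N^2/d.\tag{12}$$

**Construction.** Set $\ell=128/\delta^2$ and $\eta=\ell^{-2}$. Add unused labels so that $q=|\Sigma|\ge6/\delta$. Put $d=\lfloor\delta q\rfloor$, so that $d\ge\delta q/2\ge3$.

A *slot* is a triple $(f,u,a)$, where $u$ is an endpoint of the edge $f$ and $a\in\Sigma$. There are $N=2|E|q$ slots, and the pair $(u,a)$ owns $\deg(u)$ of them. Duplicating all edges a constant number of times makes $N$ large enough and gives the required divisibility. Place a $d$-regular expander on the slots.

To sample from $\nu$, choose a uniform edge $f=(u,v)$ and a uniform subset $Y\subseteq\Sigma$. Select the pairs
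$$\{(u,a):\pi_f(a)\in Y\}\ \cup\ \{(v,b):b\notin Y\}.$$
For each selected pair, independently choose a uniform slot that it owns and then a uniform expander neighbor of that slot. Output the set of these neighbors. At most $2q$ pairs are selected, so $\nu$ can be listed in polynomial time.

**Satisfiable formulas.** Fix a labeling that satisfies every edge. Its vertex–label pairs own $N/q$ slots. Let $A$ be the set of their expander neighbors, so $|A|\le dN/q\le\delta N$. For any $f$ and $Y$, the labeling's pair at $v$ is selected if its label is outside $Y$. Otherwise its pair at $u$ is selected. Every output set therefore meets $A$.

**Unsatisfiable formulas.** Let $|A|\le(1-\delta)N$, and let $I$ be the complement of $A$. Call a slot *bad* if it has no neighbor in $I$. By (12), the number of bad slots is at most
$$\frac{4N}{d\delta}\le\frac{16|E|}{\delta^2}.$$
Let the list $\Lambda(u)$ contain the labels $a$ for which at least half of the slots of $(u,a)$ are bad. Then $\sum_u\deg(u)|\Lambda(u)|\le32|E|/\delta^2$. By Markov's inequality, at least three quarters of the edges satisfy
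$$|\Lambda(u)|+|\Lambda(v)|\le\ell.\tag{13}$$

Label each vertex independently and uniformly from its list, using any label if the list is empty. An edge satisfying (13) and $\pi_f(\Lambda(u))\cap\Lambda(v)\ne\varnothing$ is satisfied with probability at least $4/\ell^2$. Such edges form at most an $\eta\ell^2/4=1/4$ fraction of $E$. Hence at least half of all edges have $\pi_f(\Lambda(u))\cap\Lambda(v)=\varnothing$.

For such an edge, $Y=\Lambda(v)$ with probability $2^{-q}$. In that event, no selected pair has its label in its list. Each selected pair then produces an element of $I$ with probability at least $1/(2d)$, independently of the others. The output is therefore disjoint from $A$ with probability at least
$$\gamma=2^{-q-1}(2d)^{-2q}.\qquad\square$$

### A.2 Proof of Corollary 6

By (2), we must minimize $\int\bar F^2$ subject to $\int\bar F=1$ and $\int2u\bar F(u)\,du\le1+\sigma^2$. All integrals are over $[0,\infty)$.

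Suppose that $\psi(u)$ is an affine function $a-bu$, with $b>0$, clipped to $[0,1]$, and that $\psi$ meets both constraints with equality. Since $0\le\bar F\le1$, clipping gives $(\bar F-\psi)(\psi-a+bu)\ge0$ pointwise. Therefore
$$\int(\bar F^2-\psi^2)\ge2\int(\bar F-\psi)\psi\ge2\int(\bar F-\psi)(a-bu)\ge0,$$
where the last step uses the two constraints. So $\psi$ is a minimizer, and it remains to exhibit it.

For $\sigma^2\le1/3$, take the survival function of the uniform distribution on $[1-\sqrt3\sigma,\,1+\sqrt3\sigma]$. It has $\int\psi^2=1-\sigma/\sqrt3$. This case is the classical inequality $G\le\sigma/\sqrt3$, usually credited to Glasser (1962).

For $\sigma^2\ge1/3$, put $p=4/(3(1+\sigma^2))\le1$ and $\psi(u)=p\max\{1-pu/2,\,0\}$. Then
$$\int\psi=1,\qquad\int2u\,\psi(u)\,du=\frac4{3p}=1+\sigma^2,\qquad\int\psi^2=\frac{2p}3=\frac8{9(1+\sigma^2)}.$$
Taking reciprocals and applying Theorem 5 gives the stated thresholds. □
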